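\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\MI}{\mathsf I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
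\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\title{Private Retroactivity versus Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retroactive algorithm answers as though its deleted records never existed, but it is allowed to keep them in memory. We show that differential privacy (DP) can force it to keep them. We give a scalar function that, over a horizon $T$, has a continually DP and \emph{exactly} retroactive algorithm with error $O(\log^2T)$, while every continually DP algorithm whose \emph{memory} is even approximately independent of the deleted records has error $\Omega(T^{1/5})$. The exponent is tight for this function. Moreover, polylogarithmic error requires retaining $T/{\rm polylog}(T)$ bits of information about deleted records.

For online query answering, we characterize the optimal error of stateless mechanisms on every linear workload, and show that erasing past queries costs as much as being stateless. Hiding past queries can be much cheaper: on one workload, $k$ queries can be answered with constant error and perfect privacy for the analysts, whereas erasure forces error $\Omega(\sqrt k)$. No larger gap is possible.
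\end{abstract}

\section{Introduction}

A user who asks a service to delete her record may expect two things: that the record stops influencing what the service says, and that the service stops holding it. Much of the work on \emph{machine unlearning}, starting with Cao and Yang~\cite{CY15}, formalizes the first expectation. If computation is free and there are no other constraints, the second comes with it, since the service can discard everything except the surviving records and recompute.

Recomputing, however, can expose the data to someone who watches the answers over time. Kaplan et al.~\cite{KKMNS26} therefore proposed \emph{private retroactive algorithms}. Such an algorithm is DP under continual observation, and the joint law of its future answers does not depend on records that have already been deleted. Cohen et al.~\cite{CDK+26} recently proved that the second requirement can raise the error from polylogarithmic to polynomial in the time horizon.

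The main obstacle in their proof is that a retroactive algorithm need not be stateless. It may store deleted records and consult them, provided that their influence disappears when we average over its coins. For this reason they could not apply the lower bound of Dwork, Naor, and Vadhan~\cite{DNV12} for stateless mechanisms, and had to extend it to ``weakly stateful'' ones. Yet we know of no earlier example in which this freedom improves accuracy. For instance, the algorithms of~\cite{KKMNS26} for linear statistics, clustering, and histograms all become stateless when their noise is drawn in advance. This suggests the following question.

\begin{quote}
\emph{If a private algorithm can answer as though the deleted records never existed, can it also afford to erase them?}
\end{quote}

We show that the answer is no. There is a function for which exact retroactivity is compatible with polylogarithmic error, but erasure requires polynomial error. On our hard streams, a private algorithm with polylogarithmic error must keep a $1/{\rm polylog}(T)$ fraction of all the information it was asked to delete.

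\subsection{The Model}
\label{sec:model}

We work in the stream model of~\cite{CDK+26}. A stream $\mathbf u$ has $T$ steps, each an insertion, a deletion request, or a no-op. A request names a record and its insertion time, and is treated as a no-op if that occurrence is not present. The database $D_t(\mathbf u)$ starts empty and holds the records alive at time $t$, with their insertion times. Two streams are \emph{neighbors} if one is obtained from the other by turning one operation into a no-op. Streams are always chosen independently of the algorithm's coins.

We write $Y\approx_{a,b}Y'$ if $\Prb[Y\in E]\le e^a\Prb[Y'\in E]+b$ for all events $E$, and likewise with $Y,Y'$ exchanged. An algorithm $A$ releases a real number $A_t$ at each step. It is \emph{continually $(\eps,\delta)$-DP}~\cite{DNPR10,CSS11} if $A_{1:T}(\mathbf u)\approx_{\eps,\delta}A_{1:T}(\mathbf u')$ for all neighbors $\mathbf u,\mathbf u'$.

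\begin{definition}[Retroactivity~\cite{DIL07,KKMNS26}]
An algorithm $A$ is \emph{$(\rho,\eta)$-retroactive} if $A_{b:T}(\mathbf u)\approx_{\rho,\eta}A_{b:T}(\mathbf u')$ whenever $D_t(\mathbf u)=D_t(\mathbf u')$ for all $t\ge b$.
\end{definition}

To discuss memory, let $\sigma_t$ be the \emph{state} of the algorithm, meaning everything that it carries from step $t$ to step $t+1$. The initial state may be random. The pair $(\sigma_t,A_t)$ is drawn with fresh coins from a distribution determined by $t$, $\sigma_{t-1}$, the current update, and $D_t$. States range over an arbitrary standard Borel space, so neither their size nor the running time is restricted.

\begin{definition}[Erasure and retention]
An algorithm is \emph{$(\rho,\eta)$-erasing} if $\sigma_b(\mathbf u)\approx_{\rho,\eta}\sigma_b(\mathbf u')$ whenever $D_b(\mathbf u)=D_b(\mathbf u')$. Its \emph{retention} is the supremum, over times $b$ and distributions of streams, of the conditional mutual information
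\[
 \MI(\sigma_b;\mathbf u_{1:b}\mid D_b).
\]
\end{definition}

In both definitions, ``exact'' means $\rho=\eta=0$. Erasure is weak history independence~\cite{Mic97,NT01} for the time-stamped database. Retention measures what the memory knows about the past beyond the surviving records; it is zero for an exactly erasing algorithm. An algorithm is \emph{stateless} if $A_t$ is a function of $t$, $D_t$, and a random tape drawn in advance. Counting the latest answer as part of the state (our lower bounds do not need this), we have
\[
 \text{stateless}\quad\Longrightarrow\quad\text{erasing}\quad\Longrightarrow\quad\text{retroactive}.
\]

\subsection{Our Results}
\label{sec:results}

Our function is a variant of the \textsf{CappedCount} function of~\cite{CDK+26}, with kernel density queries in place of subset queries. Let $G_T$ be the high-girth expander of Lemma~\ref{lem:kernel}. A vertex in its vertex set $V$ is described by $O(\log^2T)$ bits. Define
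\[
 \kappa(x,x)=1,\qquad \kappa(x,v)=2^{-1-\dist(x,v)}\quad\text{for }x\ne v .
\]
A record is either a \emph{point} $(i,x)\in[T]\times V$, where $i$ is called its label, or a \emph{query} $Q$, which assigns a vertex $Q_i$ to each label $i$ in a nonempty set $\dom Q\subseteq[T]$. Put $|Q|=|\dom Q|$. For a multiset $S$ of points, let
\[
 Q(S)=\sum_{(i,x)\in S:\ i\in\dom Q}\kappa(x,Q_i).
\]
Writing $S_t$ for the points in $D_t$ and $c_Q(t)$ for the number of copies of $Q$ in $D_t$, we define the \textsf{CappedDensity} function by
\[
 \boxed{F(D_t)=\max_Q\ \min\Bigl\{c_Q(t),\ \sqrt{|Q|},\ Q(S_t)/\sqrt{|Q|}\Bigr\}.}
\]
Adding or removing a record changes each term by at most one, so $F$ has sensitivity at most one.

\begin{theorem}[Positive result, informal]
\label{intro:positive}
\textsf{CappedDensity} has a continually DP and exactly retroactive algorithm with simultaneous error $O(\log^2T)$.
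\end{theorem}

\begin{theorem}[Negative result, informal]
\label{intro:negative}
Every continually DP and erasing algorithm for \textsf{CappedDensity} has error $\Omega(T^{1/5})$, even with $\rho=\ln T$. Below this threshold, a continually DP algorithm with error $\Delta\ge1$ has retention $\Omega(T\log T/\Delta^5)$.
\end{theorem}

A stateless algorithm achieves error $O(T^{1/5}\log^2T)$, so the exponent $1/5$ is the right one for this function (Theorem~\ref{thm:stateless}).

\paragraph{Answering queries.}
The same distinction arises for a mechanism that holds a fixed dataset $X$ and answers $k$ queries online. Its next state and answer are drawn given the position, $X$, its current state, and the query. We call it \emph{$(\rho,\eta)$-erasing} if, for each $X$, any two query lists of the same length lead to $(\rho,\eta)$-close states. It is \emph{stateless} if each answer is a function of the position, $X$, the query, and a tape drawn in advance.

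\begin{definition}
A mechanism is \emph{non-signaling} if, for every dataset and every set $C$ of positions in a fixed query list, the joint law of the answers in $C$ does not depend on the queries outside $C$.
\end{definition}

This implies the prefix forgetting of~\cite{CDK+26} with $\rho=\eta=0$. It is also perfect privacy for the analysts~\cite{DNV12} on fixed lists: no coalition learns anything about the queries of the others.

Dwork et al.~\cite{DNV12} showed that state can increase the number of answerable queries exponentially, and introduced analyst privacy because state may leak queries. For our family of queries, the exponential advantage comes with no leakage at all.

\begin{corollary}[State without leakage]
\label{cor:analyst}
For all sufficiently large $N$ and all $k\ge10^6N^2$, there is a family of $[0,1]$-valued linear queries, over a universe $U$ with $\log|U|=O(\log^2k)$, with the following properties on $N$-row datasets under row replacement.
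\begin{enumerate}
\item A $(1,\delta)$-DP non-signaling mechanism answers $k$ queries, each with normalized error $O(\sqrt{\log(2/\delta)/N})$ with probability $0.99$.
\item For $\delta,\eta\le1/(1000N)$, no $(1,\delta)$-DP and $(\ln k,\eta)$-erasing mechanism answers $k$ queries, each with normalized error at most $0.01$ with probability $0.99$.
\end{enumerate}
\end{corollary}

When the size of the dataset is unrestricted, we can determine the cost of erasure for every linear workload. Let $W$ be a finite real matrix with a row for each query and a column for each element of $U$. The true answer to $Q$ on $X\subseteq U$ is $\sum_{x\in X}W_{Qx}$, and neighboring datasets differ by adding or removing an element. Here \emph{error} means the largest root-mean-square error over datasets, query lists, and positions. Recall that $\gamma_2(B)$ is the minimum of $\max_Q\|l_Q\|_2\cdot\max_x\|r_x\|_2$ over all factorizations $B_{Qx}=\langle l_Q,r_x\rangle$. Define
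\[
 \gamma^{(k)}(W)=\min_B\Bigl\{\gamma_2(B)+\sqrt k\,\|W-B\|_{\max}\Bigr\}.
\]

\begin{theorem}[The cost of erasure for linear workloads]
\label{thm:workload}
Fix a constant $\delta\in(0,1/2]$, and consider $(1,\delta)$-DP mechanisms for $k$ queries.
\begin{enumerate}
\item For every $W$, the optimal errors of stateless mechanisms and of exactly erasing mechanisms are both $\Theta(\gamma^{(k)}(W))$.
\item For all sufficiently large $k$, some $W$ with entries in $[0,1]$ has $\gamma^{(k)}(W)=\Omega(\sqrt k)$ and admits a non-signaling mechanism with error $O(1)$.
\item For every $W$, the optimal stateless error is at most $O(\sqrt k)$ times the error of any mechanism.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:analyst} is proved in Section~\ref{sec:negative}, and Theorem~\ref{thm:workload} in Appendix~\ref{app:workload}.

\subsection{Technical overview}

\paragraph{Positive result.}
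If $\kappa$ were positive semidefinite, we could protect the points by adding a Gaussian process with covariance $\kappa$, as in~\cite{HRW13}. The process could be drawn in advance, and the algorithm would be stateless. On an expander no such process exists. However, because of the high girth, the restriction of $\kappa$ to any $2T$ vertices \emph{is} positive semidefinite.

Our algorithm therefore draws each noise value when it is needed, conditionally on the earlier ones. The stream ends before the algorithm can run into an inconsistency. The covariance of two noise values depends only on their times and their two queries, so integrating out the past leaves no trace of it. This gives exact retroactivity. To compute the conditional distributions, the algorithm stores old queries, including those that were deleted.

\paragraph{Negative result.}
Fix a secret vertex $w$, and repeatedly probe either a random neighbor of $w$ or a uniformly random vertex. When $w$ is in the dataset, the first kind of probe tends to get a larger answer. By privacy, a gap between the two kinds must also appear when $w$ is \emph{absent}. In that case the database says nothing about $w$, and a single probe is uniformly distributed whichever kind it is. By expansion, no rule chosen independently of $w$ can tell the two kinds apart. The algorithm must therefore learn about $w$ from earlier probes, all of which have been deleted.

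Accuracy does not force an algorithm to react to one particular record. We therefore probe $n=\Theta(\Delta^2)$ secret vertices at once, and use a fingerprinting argument to force a reaction on average. The gap becomes visible after $O(n^2)$ queries, each of which takes $O(\Delta)$ steps to insert and delete. One attack thus takes $O(\Delta^5)$ steps. We interleave $\Omega(T/\Delta^5)$ independent attacks, and show that each occupies $\Omega(\log T)$ bits of the state.

\subsection{Additional Related Works}

The separation in~\cite{CDK+26} concerns a function for which even the answers cannot forget cheaply. Its lower bound applies to all retroactive algorithms, so it does not distinguish among the three notions above. The analyst-private mechanisms of~\cite{DNV12,HRU13} handle all linear queries with a small positive leakage, whereas ours handle a particular family with none.

Requirements on memory after a deletion appear in the study of deletion compliance~\cite{GGV20,CSSV23}, and in the distinction between perfect and secret-state unlearning~\cite{NRS21}. Dinur et al.~\cite{DSWZ23} and Epasto, Lyu, and Manurangsi~\cite{ELM26} proved space lower bounds for private algorithms, the former under cryptographic assumptions. Those bounds count all of the memory. We give the current database and an unlimited random tape for free, and count only information about deleted records.

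We use several existing tools. The contrast between the local and global geometry of high-girth expanders underlies the results of Charikar, Makarychev, and Makarychev~\cite{CMM10}, who also obtain their local structure from random partitions; Lemma~\ref{lem:kernel} is a simple statement of this kind. Our use of accuracy is the standard fingerprinting calculation~\cite{Tar08,BUV14,BSU17}. The greedy step in Lemma~\ref{lem:expansion} is inspired by decompositions into fixed and dense coordinates~\cite{GLM+16}. Edmonds, Nikolov, and Ullman~\cite{ENU20} characterized central and local DP by $\gamma_2$ and its approximate version, and we follow them in building a hard distribution from a dual witness.

\section{A Positive Result for Continual-DP and Retroactivity}
\label{sec:positive}

The formal version of Theorem~\ref{intro:positive} is as follows.

\begin{theorem}[Exact retroactivity]
\label{thm:upper}
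For all sufficiently large $T$, \textsf{CappedDensity} has a continually $(1,T^{-100})$-DP and exactly retroactive algorithm that, with probability at least $1-T^{-100}$, has error $O(\log^2T)$ at all times.
\end{theorem}

We first record what we need from the graph. The proof is in Appendix~\ref{app:kernel}. Let $P$ be the transition matrix of the simple random walk, and let $J$ be the $V\times V$ matrix with all entries $1/|V|$.

\begin{lemma}[A locally positive kernel]
\label{lem:kernel}
For all sufficiently large $T$, there is a connected regular graph $G_T$ with $\log|V|=O(\log^2T)$ such that:
\begin{enumerate}[label=(\alph*)]
\item every principal submatrix of $\kappa$ of order at most $2T$ is positive semidefinite;
\item the operator norm of $P-J$ is at most $\lambda:=T^{-8}$;
\item the average entry $\bar\kappa$ of $\kappa$ is at most $0.01$.
\end{enumerate}
\end{lemma}

We extend the kernel to queries by setting
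\[
 K(Q,Q')=\frac1{\sqrt{|Q|\,|Q'|}}\sum_{i\in\dom Q\,\cap\,\dom Q'}\kappa(Q_i,Q'_i),
\]
so that $K(Q,Q)=1$. For a point $z$, let $d_z(Q)=Q(\{z\})/\sqrt{|Q|}$.

\begin{lemma}
\label{lem:domination}
On any family of at most $T$ queries, $K\succeq d_zd_z^\top$ for every point $z$. In particular, $K$ is positive semidefinite on the family.
\end{lemma}

\begin{proof}
Let $z=(i_0,x)$. For each label $i$, consider $x$ and the vertices assigned to $i$ by the family. There are at most $T+1$ of them, so Lemma~\ref{lem:kernel}(a) gives unit vectors $\phi_i(v)$ for these vertices with $\langle\phi_i(v),\phi_i(v')\rangle=\kappa(v,v')$. Use orthogonal spaces for different labels, and put $\phi(Q)=|Q|^{-1/2}\sum_{i\in\dom Q}\phi_i(Q_i)$. Then $K$ is the Gram matrix of the $\phi(Q)$, and $d_z(Q)=\langle\phi(Q),\phi_{i_0}(x)\rangle$. For any coefficients $\alpha$, Cauchy--Schwarz gives $\langle\alpha,d_z\rangle^2\le\|\sum_Q\alpha_Q\phi(Q)\|^2=\alpha^\top K\alpha$.
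\end{proof}

We use the Gaussian mechanism in the following form. Put $\nu=3\sqrt{\ln(2/\delta)}$.

\begin{observation}
\label{obs:gauss}
If $\Sigma\succeq dd^\top$, then $\cN(\mu,\nu^2\Sigma)\approx_{1/2,\delta}\cN(\mu+d,\nu^2\Sigma)$.
\end{observation}

\begin{proof}
The scalar Gaussian mechanism gives $\cN(0,\nu^2)\approx_{1/2,\delta}\cN(1,\nu^2)$~\cite[Theorem~A.1]{DR14}. Multiply the scalar by $d$ and add an independent sample of $\cN(\mu,\nu^2(\Sigma-dd^\top))$.
\end{proof}

To handle time we use the covariance of the binary-tree mechanism~\cite{DNPR10,CSS11}. Let $\ell=\lceil\log_2T\rceil+1$. For $s,t\in[T]$, let $\Gamma(s,t)$ be $2\ell$ times the number of dyadic subintervals of $[2^{\ell-1}]$ that contain both $s$ and $t$. Every interval $I\subseteq[T]$ is a disjoint union of at most $2\ell$ dyadic intervals, so Cauchy--Schwarz gives
\begin{equation}
 \Gamma\succeq\one_I\one_I^\top,\qquad\text{while}\qquad\Gamma(t,t)=2\ell^2.
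 \label{eq:tree}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=T^{-100}/4$ and $h=2\ell\nu\sqrt{\ln(2T^2/\delta)}=O(\log^2T)$. A centered Gaussian of variance $2\ell^2\nu^2$ exceeds $h$ in absolute value with probability at most $\delta/T^2$. The algorithm is as follows. Its Steps 1 and 2(a) are a Gaussian version of the retroactive histogram of~\cite{KKMNS26}.

\begin{enumerate}
\item For each of the finitely many queries $Q$, independently draw $(\xi_Q(t))_{t\in[T]}\sim\cN(0,\nu^2\Gamma)$.
\item At each time $t$:
\begin{enumerate}[itemsep=2pt,topsep=0pt]
\item Set $\widehat c_Q(t)=c_Q(t)+\clip_{[-h,h]}\xi_Q(t)$ and $\cR_t=\{Q:\widehat c_Q(t)>h\}$.
\item Consider the centered Gaussian vector $\zeta$, indexed by the pairs $(s,Q)$ with $s\le t$ and $Q\in\cR_s$, with covariance
\begin{equation}
 \E[\zeta(s,Q)\,\zeta(s',Q')]=\nu^2\,\Gamma(s,s')\,K(Q,Q').
 \label{eq:cov}
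\end{equation}
Draw its coordinates with $s=t$ from their conditional distribution given the coordinates drawn earlier.
\item For $Q\in\cR_t$, set $\widehat a_Q(t)=Q(S_t)/\sqrt{|Q|}+\zeta(t,Q)$.
\item Release the maximum of $0$ and the numbers $\min\{\widehat c_Q(t),\sqrt{|Q|},\widehat a_Q(t)\}$ for $Q\in\cR_t$.
\end{enumerate}
\end{enumerate}
Every $Q\in\cR_t$ has $c_Q(t)>0$, so $\cR=\bigcup_t\cR_t$ has at most $T$ elements. By Lemma~\ref{lem:domination}, $\Gamma\otimes K$ is positive semidefinite on $[T]\times\cR$, and Step 2(b) is well defined. The sets $\cR_t$ do not depend on $\zeta$. Thus, conditionally on $\xi$, the entire vector $\zeta$ is centered Gaussian with covariance~\eqref{eq:cov}.

\paragraph{Privacy.}
The databases of neighboring streams differ in one occurrence of one record, during one possibly empty interval $I$. Indeed, omitting an insertion removes the lifetime of that occurrence, and omitting an effective deletion prolongs it until the next request for it, if any.

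Suppose that the record is a query $Q$. The points agree in both streams, so the output is the same randomized function of $\widehat c$. Only the vector $c_Q$ changes, by $\pm\one_I$. Without clipping, \eqref{eq:tree} and Observation~\ref{obs:gauss} make the two laws of $\widehat c_Q$ $(1/2,\delta)$-close. Clipping changes this vector with probability at most $\delta$, so the outputs are $(1/2,(2+e^{1/2})\delta)$-close.

Suppose instead that the record is a point $z$. Fix $\xi$, which fixes the same $\widehat c$ and $\cR_t$ in both streams. The mean of the Gaussian vector $\widehat a$ changes by a restriction of $\pm\one_I\otimes d_z$. By~\eqref{eq:tree} and Lemma~\ref{lem:domination},
\[
 (\one_I\otimes d_z)(\one_I\otimes d_z)^\top\preceq\Gamma\otimes K\qquad\text{on }[T]\times\cR,
\]
and Observation~\ref{obs:gauss} applies again.

\paragraph{Retroactivity.}
Let two streams have the same databases from time $b$ onward, and fix $\xi$. For $t\ge b$ they have the same $S_t$, $\widehat c(t)$, and $\cR_t$. In each execution, the coordinates of $\zeta$ with $t\ge b$ form a centered Gaussian vector. Their covariance~\eqref{eq:cov} involves no earlier query, so it is the same in both. The two answer suffixes therefore have the same law given $\xi$, and hence also unconditionally.

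\paragraph{Utility.}
The vector $\zeta$ has at most $T^2$ coordinates, each of variance $2\ell^2\nu^2$. With probability at least $1-\delta$, all lie in $[-h,h]$. In that event, the term of $F$ belonging to each $Q\in\cR_t$ is estimated within $h$. Every other query has $c_Q(t)\le2h$, so its term lies in $[0,2h]$. The error is at most $2h$.
\end{proof}

Dropping the correlations between different queries gives the matching stateless algorithm.

\begin{theorem}[Stateless algorithm]
\label{thm:stateless}
With the privacy and failure parameters of Theorem~\ref{thm:upper}, \textsf{CappedDensity} has a stateless algorithm with simultaneous error $O(T^{1/5}\log^2T)$.
\end{theorem}

\begin{proof}
Put $m=T^{1/5}$. In the algorithm above, use
\[
 \cR_t=\{Q:\ |Q|\ge m^2,\ \widehat c_Q(t)>m+h\},
\]
and replace $K$ by $m^2\Id$. Each query in $\cR$ is inserted more than $m$ times, so $|\cR|\le T/m=m^4$. On $\cR$ we thus have $\|d_z\|_2^2\le m^4/m^2$, which means $d_zd_z^\top\preceq m^2\Id$. The privacy proof is unchanged. The term of a query outside $\cR_t$ is at most $m+2h$, and with probability $1-\delta$ all noise values used are at most $mh$ in absolute value. Finally, the vectors $\zeta(\cdot,Q)$ are now independent across queries, so all of them can be drawn in advance.
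\end{proof}

\section{A Negative Result for Continual-DP and Erasure}
\label{sec:negative}

We next state Theorem~\ref{intro:negative} formally. It does not assume retroactivity.

\begin{theorem}[Erasure and retention]
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $T$ and all $1\le\Delta\le cT^{1/5}$. Let $A$ be a continually $(1,1/T)$-DP algorithm for \textsf{CappedDensity} that, at each time of each stream, has error at most $\Delta$ with probability at least $0.99$. Then $A$ is not $(\ln T,1/T)$-erasing, and its retention is $\Omega(T\log T/\Delta^5)$.
\end{theorem}

We reduce from a query-answering problem. Let $n,M\ge1$ satisfy $nM\le T$, and regard $[M]\times[n]$ as a set of labels, divided into $M$ groups of size $n$. The dataset $X$ has one row for each label, holding either a point with that label or the blank $\bot$. Privacy is with respect to blanking one row. Queries arrive in
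\[
 R=10^6n^2
\]
rounds. Each round contains, for $j=1,\ldots,M$ in order, one query with domain $\{j\}\times[n]$. A mechanism is \emph{accurate} if its answers lie in $[0,1]$ and, for every dataset and every such list, each answer is within $0.01$ of $Q(X)/n$ with probability at least $0.99$. From now on, information is measured in nats.

\begin{theorem}[Query-answering lower bound]
\label{thm:query}
Let $T$ be sufficiently large, let $\delta,\eta\le1/(1000n)$, and let $\cM$ be an accurate $(1,\delta)$-DP mechanism for this problem. Then:
\begin{enumerate}
\item $\cM$ is not $(\ln T,\eta)$-erasing.
\item For some input distribution and some round $r$, the state $\sigma^{(r)}$ at the start of that round and the list $\mathbf Q_{<r}$ of earlier queries satisfy
$\MI(\sigma^{(r)};\mathbf Q_{<r}\mid X)\ge10^{-3}M\ln T$.
\end{enumerate}
\end{theorem}

Its proof is given in Appendix~\ref{app:query}. Here we derive its two consequences.

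\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $m=\lceil100\Delta\rceil$, $n=m^2$, and $M=\lfloor T/(3\cdot10^6m^5)\rfloor$. For small enough $c$ we have $M\ge1$, and hence $M=\Omega(T/\Delta^5)$. We turn $A$ into a mechanism $\cM$ by inserting and deleting query records, as in~\cite{CDK+26}.
\begin{enumerate}
\item For each row of $X$ in order, give $A$ the insertion of its point, or a no-op if it is blank.
\item On a query $Q$, insert $m$ copies of $Q$ and let $y$ be the last answer of $A$. Delete the $m$ copies, and return $\clip_{[0,1]}(y/m)$.
\end{enumerate}
This takes $Mn+2mMR\le3\cdot10^6Mm^5\le T$ steps, and we pad the stream with no-ops.

\paragraph{Privacy.}
Blanking a row turns one insertion into a no-op. So $\cM$ is $(1,1/T)$-DP, and $1/T\le1/(1000n)$ because $M\ge1$.

\paragraph{Utility.}
When $y$ is read, $Q$ is the only query present. Since $Q(X)\le n=m^2$, the value of $F$ is $\min\{m,m,Q(X)/m\}=Q(X)/m$. With probability at least $0.99$, the returned answer is within $\Delta/m\le0.01$ of $Q(X)/n$.

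\paragraph{Erasure and retention.}
Between queries, the state of $\cM$ is the state of $A$. At these times the database consists of the points of $X$ with fixed insertion times, so it determines $X$ and is determined by $X$. If $A$ were $(\ln T,1/T)$-erasing, then $\cM$ would be too, contrary to part 1 of Theorem~\ref{thm:query}. For the time $b$ just before the round given by part 2,
\[
 \MI(\sigma_b;\mathbf u_{1:b}\mid D_b)=\MI(\sigma^{(r)};\mathbf Q_{<r}\mid X)=\Omega(T\log T/\Delta^5).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analyst}]
Take $T=k$, the universe $U=([N]\times V)\cup\{\bot\}$, and all queries with domain $[N]$, extended by zero on $\bot$. The second claim is part 1 of Theorem~\ref{thm:query} with $M=1$ and $n=N$, applied to the first $10^6N^2$ answers after clipping.

For the first claim, answer the $t$-th query $Q^t$ with $Q^t(X)/N+\zeta_t/\sqrt N$. Here $\zeta$ is a centered Gaussian vector with covariance $4\nu^2K(Q^s,Q^t)$, drawn one coordinate at a time. Put $d_\bot=0$. By Lemma~\ref{lem:domination},
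\[
 (d_z-d_{z'})(d_z-d_{z'})^\top\preceq2d_zd_z^\top+2d_{z'}d_{z'}^\top\preceq4K,
\]
so Observation~\ref{obs:gauss} gives privacy. Each error has standard deviation $2\nu/\sqrt N$. The mean and covariance of any set of answers depend only on $X$ and their own queries, so the mechanism is non-signaling.
\end{proof}

\begin{remark}[Tightness]
In the hard streams, the schedule of query updates is fixed, so the retained information concerns only the contents of deleted records. All these records together are described by $O(MRn\log^2T)=O(T\Delta\log^2T)$ bits. The algorithm thus keeps an $\Omega(1/(\Delta^6\log T))$ fraction of that description length, and for polylogarithmic $\Delta$ our bound on these streams is tight up to logarithmic factors. At the other end, Theorem~\ref{thm:stateless} achieves zero retention with $\Delta=\widetilde O(T^{1/5})$. We do not know whether the trade-off is tight between these ends, or whether another function has a gap with exponent above $1/5$.
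\end{remark}

\clearpage
\appendix

\section{Details of the kernel construction}
\label{app:kernel}

We prove Lemma~\ref{lem:kernel} using the following theorem of Lubotzky, Phillips, and Sarnak~\cite{LPS88}. Let $p,q\equiv1\pmod4$ be distinct primes such that $q>2\sqrt p$ and $p$ is a square modulo $q$. Then there is a connected $(p+1)$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_pq$, all of whose adjacency eigenvalues other than the top one have absolute value at most $2\sqrt p$.

\paragraph{The graph.}
Let $L=\lceil5\log_2T\rceil$. For large $T$ there is a prime $p\equiv1\pmod4$ in $[4T^{16},8T^{16}]$. Let $q$ be the least prime congruent to $1$ modulo $4p^{L+1}$. Linnik's theorem~\cite{Lin44} bounds $q$ by a fixed power of this modulus, so $\log q=O(\log^2T)$. Since $q\equiv1\pmod p$, quadratic reciprocity shows that $p$ is a square modulo $q$. Let $G_T$ be the resulting graph. Its girth exceeds $2L$, and $\log|V|=O(\log^2T)$.

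Part (b) holds because $\|P-J\|\le2\sqrt p/(p+1)\le T^{-8}$. For part (c), a ball of radius $6$ has at most $2(p+1)^6=o(|V|)$ vertices, and $\kappa\le2^{-8}$ at larger distances. Hence $\bar\kappa\le2^{-8}+o(1)\le0.01$.

\paragraph{Local positivity.}
Fix $Z\subseteq V$ with $|Z|\le2T$. Form a subgraph $G'$ from $Z$ by adding a shortest path between every two of its vertices at distance less than $L$. It has $n'\le4T^2L$ vertices. Keep each edge of $G'$ independently with probability $1/2$. For $x,v\in Z$, let $C(x,v)$ be the probability that $x$ and $v$ remain connected. The matrix $C$ is an average of indicator matrices of equivalence relations, so it is positive semidefinite.

By the girth bound, two vertices are joined by at most one simple path of length at most $L$. In particular, at most $n'$ simple paths of length $L$ in $G'$ start at $x$. The probability that some simple path of length at least $L$ from $x$ survives is therefore at most $n'2^{-L}$.

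If $\dist(x,v)<L$, then $G'$ has exactly one simple path from $x$ to $v$ of length less than $L$, and it survives with probability $2^{-\dist(x,v)}$. If $\dist(x,v)\ge L$, both $C(x,v)$ and $2^{-\dist(x,v)}$ lie in $[0,n'2^{-L}]$. In either case, for large $T$,
\[
 \bigl|C(x,v)-2^{-\dist(x,v)}\bigr|\le n'2^{-L}\le\frac{4L}{T^3}\le\frac1{2T}.
\]
These two symmetric $Z\times Z$ matrices thus differ by at most $1$ in operator norm. On $Z$ we obtain
\[
 2\kappa=\bigl(2^{-\dist(x,v)}\bigr)_{x,v}+\Id\succeq C\succeq0,
\]
which proves part (a).\qed

\section{Proof of the query-answering lower bound}
\label{app:query}

This appendix proves Theorem~\ref{thm:query}.

\paragraph{Roadmap.}
Section~\ref{sec:hard} defines the input and a quantity $\Phi$, which measures how well the state recognizes the neighborhoods of vertices missing from the dataset. Section~\ref{sec:force} shows that accuracy and privacy keep $\E\Phi$ above a constant. Section~\ref{sec:expansion} shows that $\Phi$ is tiny, even in exponential moment, for a state that is independent of these vertices. Section~\ref{sec:finish} compares the two bounds.

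\subsection{The hard input distribution}
\label{sec:hard}

For each label $(j,i)$, independently choose a uniform \emph{center} $w_{ji}\in V$ and a fair bit $b_{ji}$. The corresponding row of $X$ holds the point $((j,i),w_{ji})$ if $b_{ji}=1$, and is blank otherwise. Let $H_j=(w_{ji})_{i:\,b_{ji}=0}$ be the \emph{absent} centers of group $j$. Given $X$, all absent centers are independent and uniform.

For $w\in V^n$, a \emph{probe around $w$} is a triple $(p,s,v)$ drawn as follows.
\begin{enumerate}
\item Choose $p$ uniformly from $[0,1]$, and then independent bits $s_1,\ldots,s_n$ with mean $p$.
\item Independently for each $i$, let $v_i$ be a uniform neighbor of $w_i$ if $s_i=1$, and a uniform vertex of $V$ if $s_i=0$.
\end{enumerate}
In each round, the query of group $j$ is the vector $v$ of a fresh probe around $w_j=(w_{j1},\ldots,w_{jn})$. The mechanism is not given $p$ or $s$. The centers and probes are jointly independent of the bits $b_{ji}$.

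For $f:V^n\to[0,1]$, define
\[
 \theta_i(f,w)=\E\bigl[f(v)(s_i-p)\bigr],
\]
where the expectation is over a probe around $w$. Let $f^{r,j}_{\sigma,X}(v)$ be the expected answer of $\cM$, from state $\sigma$ and on dataset $X$, if the query of group $j$ in round $r$ is $v$. Put
\[
 \Phi_{rj}(\sigma,X,H_j)=\sum_{i:\,b_{ji}=0}\bigl|\theta_i(f^{r,j}_{\sigma,X},w_j)\bigr|\ \in[0,n].
\]
This is well defined because $X$ determines the bits, and $(X,H_j)$ determines $w_j$. Let $\sigma^{(r,j)}$ be the actual state just before that query, and abbreviate $\varphi_{rj}=\E\,\Phi_{rj}(\sigma^{(r,j)},X,H_j)$.

\subsection{Accuracy and privacy correlate the answers with absent centers}
\label{sec:force}

\begin{lemma}
\label{lem:force}
For every group $j$, we have $\frac1R\sum_{r=1}^R\varphi_{rj}\ge0.002$.
\end{lemma}

\begin{proof}
Fix $j$ and write $b_i=b_{ji}$. Let $(p_r,s_r,v_r)$ and $y_r$ be the probe and the answer for this group in round $r$. Define
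\[
 Z_i=\frac1R\sum_{r=1}^Ry_r(s_{ri}-p_r)\ \in[-1,1].
\]

\emph{Step 1: accuracy.}
Fix $r$ and let $g(p)=\E[y_r\mid p_r=p]$. Given $s_r$, the answer is independent of $p_r$, so
\[
 g(p)=\sum_{s\in\{0,1\}^n}p^{|s|}(1-p)^{n-|s|}\,\E[y_r\mid s_r=s].
\]
Differentiating gives $p(1-p)g'(p)=\E[y_r\sum_i(s_{ri}-p)\mid p_r=p]$. Integration by parts then yields
\[
 \E\Bigl[y_r\sum_i(s_{ri}-p_r)\Bigr]=\int_0^1(2p-1)g(p)\,dp.
\]
Each center is present with probability $1/2$, and $\kappa=1/4$ on edges. The expected true answer given $p_r=p$ is therefore $\frac12\bigl(p/4+(1-p)\bar\kappa\bigr)$. On every fixed input the expected absolute error is at most $0.02$, so $g(p)$ is within $0.02$ of this linear function. Using $\int_0^1(2p-1)\,dp=0$, $\int_0^1(2p-1)p\,dp=1/6$, and $\int_0^1|2p-1|\,dp=1/2$, and averaging over $r$, we get
\begin{equation}
 \sum_i\E|Z_i|\ge\sum_i\E Z_i\ge\frac{1/4-\bar\kappa}{12}-0.01\ge0.01.
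 \label{eq:score}
\end{equation}

\emph{Step 2: privacy.}
Fix all centers, all probes, and all bits other than $b_i$. Then $|Z_i|$ is a fixed $[0,1]$-valued function of the answers. The two values of $b_i$ give neighboring datasets with the same queries. Integrating the DP inequality over the level sets of $|Z_i|$, and then averaging, gives
\[
 \E[b_i|Z_i|]\le e\,\E[(1-b_i)|Z_i|]+\delta/2.
\]
Together with~\eqref{eq:score} and $n\delta\le0.001$, this implies
\begin{equation}
 \sum_i\E[(1-b_i)|Z_i|]\ge\frac{0.01-n\delta/2}{1+e}\ge0.0025.
 \label{eq:absent}
\end{equation}

\emph{Step 3: removing the fresh randomness.}
Condition on all centers and bits, and on all probes, answers, and states that precede the query of group $j$ in round $r$. The conditional mean of $y_r(s_{ri}-p_r)$ is
\[
 \theta_{ri}:=\theta_i\bigl(f^{r,j}_{\sigma^{(r,j)},X},w_j\bigr),
\]
and its conditional variance is at most $\E(s_{ri}-p_r)^2=1/6$. Thus the variables $y_r(s_{ri}-p_r)-\theta_{ri}$ are martingale differences, and
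\[
 \E\Bigl|Z_i-\frac1R\sum_r\theta_{ri}\Bigr|\le\frac1{\sqrt{6R}}.
\]
The left side of~\eqref{eq:absent} is therefore at most $\frac1R\sum_r\varphi_{rj}+n/\sqrt{6R}$. Since $n/\sqrt{6R}<0.0005$, the lemma follows.
\end{proof}

\subsection{Expansion bounds the correlation}
\label{sec:expansion}

The next lemma says that a fixed answering rule is polynomially unlikely to recognize even one random center, and that the probability drops by another polynomial factor for each additional one.

\begin{lemma}
\label{lem:expansion}
Let $T$ be sufficiently large and $n\le T$. Fix $f:V^n\to[0,1]$, a set $B\subseteq[n]$, and the vertices $w_i$ for $i\notin B$. Let the $w_i$ for $i\in B$ be independent and uniform. Then $\Phi=\sum_{i\in B}|\theta_i(f,w)|$ satisfies
\[
 \E\,T^{\Phi}\le1+T^{-2}.
\]
\end{lemma}

\begin{proof}
By the triangle inequality and Jensen's inequality, it suffices to prove the bound when the bias $p$ in the definition of $\theta_i$ is fixed to an arbitrary value. The pairs $(s_i,v_i)$ are then independent given $w$. We may therefore average $f$ over the coordinates outside $B$, and assume that $B=[n]$.

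Put $\bar P=P-J$ and $N_p=J+p\bar P$. For every vertex $x$,
\begin{equation}
 \Prb[v_i=x]=N_p(w_i,x),\qquad
 \E[(s_i-p)\one\{v_i=x\}]=p(1-p)\bar P(w_i,x).
 \label{eq:operators}
\end{equation}
For disjoint $E,S\subseteq[n]$, let $f_{E,S}$ be the function obtained from $f$ by applying $N_p$ in each coordinate of $E$, applying $\bar P$ in each coordinate of $S$, and applying $J$ in all other coordinates. Its value at $w$ depends only on $w_{E\cup S}$. For fixed $w_E$, it is the image of a $[0,1]$-valued function under $\bar P^{\otimes S}$. By Lemma~\ref{lem:kernel}(b), its mean square over $w_S$ is at most $\lambda^{2|S|}$. Markov's inequality gives
\begin{equation}
 \Prb\bigl[\,|f_{E,S}(w)|>\lambda^{|S|/2}\ \big|\ w_E\bigr]\le\lambda^{|S|}.
 \label{eq:markov}
\end{equation}

\paragraph{The exceptional coordinates.}
Start with $E=\emptyset$. As long as some nonempty $S$ disjoint from $E$ has $|f_{E,S}(w)|>\lambda^{|S|/2}$, add the first such set, in a fixed order, to $E$. Let $E^*$ be the final set.

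Fix a sequence $S_1,\ldots,S_a$ of disjoint nonempty sets of total size $u$. The inequality needed to add $S_l$ depends only on $w_{S_1\cup\cdots\cup S_l}$. Applying~\eqref{eq:markov} successively, we see that the procedure follows this sequence with probability at most $\lambda^u$. There are at most $(2n)^u$ such sequences, since one is specified by listing its elements and marking where each set ends. Hence
\begin{equation}
 \Prb[\,|E^*|=u\,]\le(2n\lambda)^u.
 \label{eq:exceptional}
\end{equation}

\paragraph{The remaining coordinates.}
By~\eqref{eq:operators}, $\theta_i$ is obtained from $f$ by applying $p(1-p)\bar P$ in coordinate $i$ and $N_p$ in all others. For $i\notin E^*$, expand $N_p=J+p\bar P$ in the coordinates outside $E^*\cup\{i\}$. This gives
\[
 \theta_i=p(1-p)\sum_{S\ni i,\ S\cap E^*=\emptyset}p^{|S|-1}f_{E^*,S}(w).
\]
Because the procedure has stopped,
\[
 \sum_{i\notin E^*}|\theta_i|\le\sum_{S\subseteq[n]}|S|\,\lambda^{|S|/2}
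 =n\sqrt\lambda\,(1+\sqrt\lambda)^{n-1}\le2T^{-3}.
\]
Every $|\theta_i|$ is at most $1$, so $\Phi\le|E^*|+2T^{-3}$. By~\eqref{eq:exceptional},
\[
 \E\,T^\Phi\le T^{2T^{-3}}\sum_{u\ge0}(2n\lambda T)^u
 \le\frac{\exp(2T^{-3}\ln T)}{1-2T^{-6}}\le1+T^{-2}.\qedhere
\]
\end{proof}

\subsection{From correlation to retained information}
\label{sec:finish}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:query}]
\emph{Part 1.}
Suppose that $\cM$ is $(\ln T,\eta)$-erasing. Fix $r$ and $j$. Let $\sigma'$ be the state at the same position as $\sigma^{(r,j)}$, and on the same dataset, when the earlier queries are replaced by a fixed public list. Given $(X,\sigma')$, the absent centers are independent and uniform. Lemma~\ref{lem:expansion} and the inequality $T^x\ge1+x$ for $x\ge0$ give $\E\,\Phi_{rj}(\sigma',X,H_j)\le T^{-2}$.

For every fixed choice of centers, bits, and probes, the two states are $(\ln T,\eta)$-close, and $\Phi_{rj}(\cdot,X,H_j)$ is a fixed function with values in $[0,n]$. Therefore
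\[
 \varphi_{rj}\le T\cdot T^{-2}+n\eta\le1/T+0.001.
\]
This holds for every $r$, contradicting Lemma~\ref{lem:force} for large $T$.

\medskip\noindent\emph{Part 2.}
We use the variational inequality for relative entropy~\cite[Section~4.9]{BLM13}: for probability measures $\mu,\mu'$ and bounded measurable $\psi$,
\[
 \E_\mu\psi\le\mathrm{KL}(\mu\|\mu')+\ln\E_{\mu'}e^\psi.
\]
Condition on $X$. Let $\mu$ be the joint law of $(\sigma^{(r,j)},H_j)$, let $\mu'$ be the product of its marginals, and let $\psi=\Phi_{rj}\ln T$. Lemma~\ref{lem:expansion} bounds the last term by $T^{-2}$. Averaging over $X$ gives
\begin{equation}
 \MI(\sigma^{(r,j)};H_j\mid X)\ge\varphi_{rj}\ln T-T^{-2}.
 \label{eq:onegroup}
\end{equation}

It remains to charge all groups to the single state $\sigma^{(r)}=\sigma^{(r,1)}$. From $X$, $\sigma^{(r)}$, and $H_{<j}$, one can generate $\sigma^{(r,j)}$ with fresh randomness, by drawing the probes of the earlier groups and running $\cM$. Also, $H_j$ is independent of $H_{<j}$ given $X$. Data processing thus gives
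\[
 \MI(\sigma^{(r,j)};H_j\mid X)\le\MI(\sigma^{(r)},H_{<j};H_j\mid X)
 =\MI(\sigma^{(r)};H_j\mid X,H_{<j}).
\]
Sum over $j$ and use the chain rule. Given $X$, the absent centers influence $\sigma^{(r)}$ only through the earlier queries, so
\[
 \sum_{j=1}^M\MI(\sigma^{(r,j)};H_j\mid X)
 \le\MI(\sigma^{(r)};H_1,\ldots,H_M\mid X)
 \le\MI(\sigma^{(r)};\mathbf Q_{<r}\mid X).
\]
By~\eqref{eq:onegroup} and Lemma~\ref{lem:force}, the average of the left side over $r$ is at least $M(0.002\ln T-T^{-2})\ge10^{-3}M\ln T$. Some round is at least as large as the average.
\end{proof}

\section{Proof of the characterization for linear workloads}
\label{app:workload}

This appendix proves Theorem~\ref{thm:workload}. We may assume $W\ne0$. Write $W_Q(X)=\sum_{x\in X}W_{Qx}$, and let $\|Y\|_1$ be the sum of the absolute values of the entries of $Y$. The norm $\gamma^{(k)}$ is the infimal convolution of $\gamma_2$ and $\sqrt k\,\|\cdot\|_{\max}$. Its dual is therefore the maximum of their duals, that is,
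\begin{equation}
 \gamma^{(k)}(W)=\max\bigl\{\langle W,Y\rangle:\ \gamma_2^*(Y)\le1,\ \|Y\|_1\le\sqrt k\bigr\},
 \label{eq:dual}
\end{equation}
where $\gamma_2^*(Y)=\max\{\langle B,Y\rangle:\gamma_2(B)\le1\}$.

\paragraph{The stateless upper bound.}
Take an optimal $B$ in the definition of $\gamma^{(k)}(W)$, and put $\beta=\|W-B\|_{\max}$. Factor $B_{Qx}=\langle l_Q,r_x\rangle$ with $\|r_x\|_2\le1$ and $\|l_Q\|_2\le\gamma_2(B)$. Draw in advance a standard Gaussian vector $\zeta$ and independent standard Gaussians $\xi_1,\ldots,\xi_k$. Answer the query $Q$ at position $t$ with
\[
 W_Q(X)+\sqrt2\,\nu\bigl(\langle l_Q,\zeta\rangle+\beta\sqrt k\,\xi_t\bigr).
\]
On a list $Q^1,\ldots,Q^k$, let $\Lambda$ be the Gram matrix of the vectors $l_{Q^t}$. The noise has covariance $\nu^2(2\Lambda+2\beta^2k\,\Id)$. Adding $x$ shifts the mean by $d+d'$, where $d_t=B_{Q^tx}$ and $|d'_t|\le\beta$. Since $dd^\top\preceq\Lambda$ and $d'd'^\top\preceq\beta^2k\,\Id$, we have $(d+d')(d+d')^\top\preceq2\Lambda+2\beta^2k\,\Id$. Observation~\ref{obs:gauss} gives privacy, and the error is at most $\sqrt2\,\nu\,\gamma^{(k)}(W)$.

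\paragraph{The erasing lower bound.}
Consider an exactly erasing $(1,1/2)$-DP mechanism with error $\Delta$. Let $Y$ attain~\eqref{eq:dual}, and put $y=\|Y\|_1\le\sqrt k$. Draw an element $x$ with probability $\pi(x)=\sum_Q|Y_{Qx}|/y$. Given $x$, draw $Q^1,\ldots,Q^k$ independently with probabilities proportional to $|Y_{Qx}|$. Let $X$ be an independent uniform subset of $U$. With $\mathrm{err}_t$ denoting the $t$-th answer minus its true value, set
\[
 Z=\frac1k\sum_t\sgn(Y_{Q^tx})\,\mathrm{err}_t,\qquad
 a=\frac1k\sum_t\sgn(Y_{Q^tx})\,W_{Q^tx}.
\]
Then $\E a=\gamma^{(k)}(W)/y$. We bound $\E|Z|$ from above using erasure, and from below using privacy.

Let $\bar e_t(Q)$ be the expected signed error if $Q$ is asked at position $t$, given $(\sigma_{t-1},X)$. Accuracy and Jensen's inequality give $\E\,\bar e_t(Q)^2\le\Delta^2$. Conditionally on $x$, $X$, and the past, the $t$-th summand of $Z$ has mean
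\[
 \mu_t=\frac1{y\,\pi(x)}\sum_QY_{Qx}\,\bar e_t(Q).
\]
Exact erasure makes $(\sigma_{t-1},X)$ independent of $x$. For each $u\in U$, let $\chi_u$ be the sign of $\sum_QY_{Qu}\bar e_t(Q)$. Then
\[
 \E|\mu_t|=\frac1y\sum_{Q,u}Y_{Qu}\,\E[\bar e_t(Q)\chi_u]\le\frac\Delta y.
\]
Indeed, the matrix $\E[\bar e_t(Q)\chi_u]$ consists of $L^2$ inner products between vectors of norm at most $\Delta$ and vectors of norm at most $1$, so its $\gamma_2$ norm is at most $\Delta$. The summands of $Z$ minus their conditional means are martingale differences with second moment at most $\Delta^2$. Hence
\begin{equation}
 \E|Z|\le\frac\Delta y+\frac\Delta{\sqrt k}\le\frac{2\Delta}y.
 \label{eq:Zupper}
\end{equation}

Now fix $x$, the queries, and $X\setminus\{x\}$. There is a fixed function $Z'$ of the answers such that $Z=Z'$ if $x\notin X$, and $Z=Z'-a$ if $x\in X$. Let $\Prb_0,\Prb_1$ be the laws in these two equally likely cases, and let $\mathcal E=\{|Z'|\ge|a|/2\}$. Privacy gives
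\[
 \Prb_0[\mathcal E]+\Prb_1[\mathcal E^c]\ge\frac{\Prb_1[\mathcal E]-1/2}e+\Prb_1[\mathcal E^c]\ge\frac1{2e}.
\]
We have $|Z|\ge|a|/2$ on $\mathcal E$ in the first case, and on $\mathcal E^c$ in the second. Averaging gives $\E|Z|\ge\E|a|/(8e)\ge\gamma^{(k)}(W)/(8ey)$. Comparing with~\eqref{eq:Zupper}, we obtain $\Delta\ge\gamma^{(k)}(W)/(16e)$. Since stateless mechanisms are exactly erasing, part 1 follows.

\paragraph{The gap.}
For part 2, take $T=k$ and $W=\kappa$, so that both elements and queries are vertices. On queries $v_1,\ldots,v_k$, add centered Gaussian noise with covariance $\nu^2\kappa(v_s,v_t)$, drawn one coordinate at a time. This mechanism is non-signaling and has error $\nu$. It is private by Observation~\ref{obs:gauss} and Lemma~\ref{lem:domination}, applied to queries with one common label.

For $Y=(P-J)/|V|$, Cauchy--Schwarz gives $\gamma_2^*(Y)\le\|P-J\|\le k^{-8}$. Also, $\|Y\|_1\le2$ and $\langle\kappa,Y\rangle=1/4-\bar\kappa\ge0.24$. Thus $\sqrt k\,Y/2$ is feasible in~\eqref{eq:dual}, and $\gamma^{(k)}(\kappa)\ge0.12\sqrt k$.

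For part 3, restrict an arbitrary private mechanism to its first query, after which it can discard its state. The lower bound with $k=1$ shows that its error is $\Omega(\gamma^{(1)}(W))$. Since $\gamma_2(B)\ge\|B\|_{\max}$ for every $B$, we have $\gamma^{(1)}(W)\ge\|W\|_{\max}$. Taking $B=0$ gives $\gamma^{(k)}(W)\le\sqrt k\,\|W\|_{\max}$, which completes the proof.\qed

\end{document}
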